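# Using Taylor-Balanced Batches to Remove the Sample Size from the Non-convex Frank-Wolfe Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-convex empirical risk minimization with linear prediction, the Taylor-point updating method of Xiong and Freund needs $O(\varepsilon^{-2})$ linear minimizations and $O(p^2\varepsilon^{-2}+np^2\varepsilon^{-3/2})$ other flops. Known Frank-Wolfe methods whose cost is free of the sample size $n$ need order $\varepsilon^{-3}$ work. We ask what is gained by choosing batches according to the data. For losses that are analytic in a large enough region, batches that balance the Taylor series of the observations give a total cost of $\tilde O(p^2\varepsilon^{-2})$ flops for every $n$. The exponent $2$ is optimal, and every complex neighborhood of the prediction range gives an exponent below $3$. In contrast, suppose that only Lipschitz second derivatives are assumed. Then a streaming method that returns a near-stationary point no worse than its start must either store $\tilde\Omega(\varepsilon^{-2})$ bits or read $\tilde\Omega(\varepsilon^{-3})$ observations. This holds in polylogarithmic dimension, even though each observation is seen in full.

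## 1. Introduction

We study empirical risk minimization with linear prediction:

$$
\mathrm{ERM}_\ell:\qquad \min_{x\in\mathcal C}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=l_i(w_i^\top x).
$$

The set $\mathcal C\subset\mathbb R^p$ is accessed through a linear minimization oracle (LMO), and the losses $l_i$ need not be convex. Our first assumption is a normalized Euclidean form of the one in [19].

**Assumption 1.1.** The set $\mathcal C$ is a compact convex subset of the unit ball. For all $i$ we have $\|w_i\|\le1$, and $|l_i'|,|l_i''|,|l_i'''|\le1$ on $[-1,1]$.

Our second assumption has a parameter $a\in(0,1]$.

**Assumption 1.2.** Each $l_i''$ extends holomorphically to $\Omega_a:=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<a\}$, and $|l_i''|\le1$ there.

The Frank-Wolfe gap is $\mathcal G(x):=\max_{s\in\mathcal C}\langle\nabla F(x),x-s\rangle$. Given a starting point $x^0\in\mathcal C$, we call $x\in\mathcal C$ an *$\varepsilon$-solution* if

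$$
\mathcal G(x)\le\varepsilon\qquad\text{and}\qquad F(x)\le F(x^0)+\varepsilon .
$$

A short-step Frank-Wolfe method with accurate gradient estimates meets the second condition by stopping at its first small gap.

### 1.1. Examples of analytic loss functions

Suppose that the features have norm at most $M$ and that $\mathcal C$ lies in a ball of radius $r$. Put $R:=Mr$. The losses below satisfy both assumptions after we rescale the variables and divide $F$ by a constant that is independent of $n$, $p$ and $\varepsilon$.

*Entire losses.* With bounded labels, polynomial losses, least squares with the probit link, and the Welsch loss $1-e^{-(y-t)^2}$ allow $a=1$ for every $R$.

*Sigmoid least squares.* The non-convex example of [19] is $l_i(t)=(y_i-\operatorname{sig}(t))^2$, where $y_i\in\{0,1\}$ and $\operatorname{sig}(t)=1/(1+e^{-t})$. The poles nearest to the real axis are $\pm\mathrm i\pi$. We may therefore take $a=1$ if $R<\pi$, and any $a<\pi/R$ otherwise.

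### 1.2. Motivation and literature review

Xiong and Freund [19] reduce the dependence of Frank-Wolfe on $n$ by keeping a quadratic Taylor model of each loss. Their method, TUFW, refreshes these models on batches chosen by a rule. They remark that they know of no method whose total cost is both free of $n$ and of order $\varepsilon^{-2}$.

Removing $n$ is easy in itself, since $O(\varepsilon^{-2})$ random observations determine $\nabla F$ uniformly to accuracy $\varepsilon$ [4]. The difficulty is the cost of optimizing over that sample.

With $n\approx\varepsilon^{-2}$, TUFW costs $p^2\varepsilon^{-7/2}$ flops. SPIDER-FW [20] and the curvature-aided estimator of [13] use order $\varepsilon^{-3}$ evaluations. Higher Taylor order does not help. At order $q$ the optimal black-box count is $n+n^{1-1/(2q)}\varepsilon^{-1-1/q}$ [18, 21], which is again $\varepsilon^{-3}$. A bound reported in [10] for unconstrained problems would give $\varepsilon^{-5/2}$ evaluations, still above the target.

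Black-box lower bounds such as [2, 18] do not settle the matter for $\mathrm{ERM}_\ell$, because here a method can inspect $w_i$ and $l_i$. None of the batch rules in [19] does so. This suggests the following question:

> *Can batches that are chosen by looking at the data bring the total cost down to $\varepsilon^{-2}$, and how much must a method remember in order to beat $\varepsilon^{-3}$?*

The closest work to our upper bound is that of Karnin and Liberty [8]. They balance the tensor powers of the features and prove that coresets of size $O(\sqrt p/\varepsilon)$ exist for analytic losses on a small enough ball. Frank-Wolfe on such a coreset still has exponent $3$, before counting the cost of finding it.

We also use the following known ideas:

- The self-balancing walk [1], in the kernel form of [3], applied to blocks as in [14].
- Approximation of a loss by a polynomial with small coefficients, as in [11], here obtained by sinc approximation [15].
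- A telescoping gradient estimator, as in nested variance reduction [22] and multilevel quasi-Monte Carlo [5].

Smoothness in the data is exploited in [7] for low-dimensional data.

Our lower bound combines a hidden path, in the spirit of [6], with a counting argument about memory. Memory lower bounds are known for linear regression [12] and convex optimization [9]. We know of none for stationary points of $\mathrm{ERM}_\ell$.

### 1.3. Contributions

Put $\theta:=\frac4\pi\arctan a$, so that $a\le\theta\le1$.

- We give a method that uses $O(\varepsilon^{-2})$ LMO calls and $\tilde O(p^{1+\theta}\varepsilon^{-3+\theta})$ other flops, for every $n$. It stores $\tilde O(p^\theta\varepsilon^{-2+\theta})$ observations (Theorem 3.1).
- For $a=1$ this is the bound of [19] with the term in $n$ deleted, up to logarithms. Its exponent in $\varepsilon$ is optimal.
- Under Assumption 1.1 alone, a streaming method with memory somewhat below $\varepsilon^{-2}$ must read $\tilde\Omega(\varepsilon^{-3})$ observations (Theorem 4.1).
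- Under Assumption 1.2 with small $a$, no streaming method lowers both of these exponents by more than $60a$. Ours lowers both by at least $a$.

The results are theoretical. The logarithmic factors are large, and we report no experiments.

### 1.4. Outline

Section 2 describes the method. Section 3 proves its guarantees, and Section 4 proves the lower bound.

### 1.5. Notation

Vector norms are Euclidean, matrix norms are spectral, and $\mathbb B$ is a unit ball. The letter $C$ denotes absolute constants. The symbol $\tilde O$ hides factors polynomial in $1/a$ and $\log(1/(\varepsilon\delta))$, where $\delta$ is the failure probability. The symbol $\tilde\Omega$ hides only powers of $\log(1/\varepsilon)$. Evaluating $l_i'$ or $l_i''$, or drawing a random number, costs $O(1)$ flops.

## 2. A Frank-Wolfe method with Taylor-Balanced Batches (TBFW)

Let $0<\varepsilon\le1/p$ and $0<\delta\le1/2$, and fix a sufficiently large absolute constant $C_0$. Let $N_0=2^J$ be the least power of two that is at least $C_0\varepsilon^{-2}\ln(1/\delta)$, and put $N_j:=2^{J-j}$. Define

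$$
A:=\frac{e}{\sqrt{p\varepsilon}},\qquad d:=\Big\lceil\frac{C_0}{a}\ln^2\frac Aa\Big\rceil,\qquad \eta:=C_0d^4A^{-\theta},
$$

$$
\rho:=2\ln\frac{8N_0}{\delta},\qquad \sigma:=C_0\rho d^2\eta,\qquad N_*:=\Big(\frac{96J\sigma}{\varepsilon}\Big)^2 .
$$

Since $\eta\ge e/A\ge\sqrt\varepsilon$, we have

$$
N_*\ge1/\varepsilon,\qquad N_0=O(N_*/\varepsilon),\qquad N_*=\tilde O(p^\theta\varepsilon^{-2+\theta}).\tag{2.1}
$$

**Taylor features.** For $c\in\mathbb R^{d+1}$ write $P_c(t):=\sum_{m=0}^dc_mt^m$. Let $t_\nu:=\cos\frac{(2\nu+1)\pi}{2d+2}$ be the Chebyshev nodes. For observation $i$, let $c_i$ minimize

$$
\frac1{d+1}\sum_{\nu=0}^d\big(P_c(t_\nu)-l_i''(t_\nu)\big)^2+A^{-2}\|c\|^2.\tag{2.2}
$$

This polynomial stands in for the Taylor series of $l_i''$, which may diverge on part of $[-1,1]$. Define $\phi_i:=\bigoplus_{m=0}^dc_{im}\,w_i^{\otimes(m+2)}$. These tensors are never formed. We use only their inner products

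$$
\langle\phi_i,\phi_{i'}\rangle=\sum_{m=0}^d c_{im}c_{i'm}(w_i^\top w_{i'})^{m+2},
$$

each of which costs $O(p+d)$ flops.

**Halving a block.** Split the block into pairs $(i_t,i_t')$, and put $v_t:=(\phi_{i_t}-\phi_{i'_t})/(2A\eta)$. For $t=1,2,\dots$ compute

$$
\alpha_t:=\frac1{2\rho}\sum_{s<t}\xi_s\langle v_s,v_t\rangle .
$$

If $|\alpha_t|>1$, declare failure. Otherwise draw $\xi_t\in\{\pm1\}$ with mean $-\alpha_t$. Keep $i_t'$ if $\xi_t=1$, and keep $i_t$ otherwise.

The block size $B_j$ at level $j<J$ is the least power of two that is at least $\max\{2,\min\{N_j,N_*/(\varepsilon N_j)\}\}$.

> **Algorithm 2.1 (TBFW).**
>
> 1. Draw a list $\mathcal B_0$ of $N_0$ independent uniform indices.
> 2. For $j=0,\dots,J-1$, cut $\mathcal B_j$ into consecutive blocks of size $B_j$ and halve each block. This gives $\mathcal B_{j+1}$. Let $F_j$ denote the average loss over $\mathcal B_j$.
> 3. Set $\gamma:=\varepsilon/16$, and set the Taylor points $b_j\leftarrow x^0$ for $j<J$.
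> 4. For $k=0,1,\dots,\lfloor256/\varepsilon^2\rfloor$:
>    - For each $j<J$ with $N_j<N_*$, set $b_j\leftarrow x^k$ if $\tau_j:=\lceil N_j/(\gamma N_*)\rceil$ divides $k$.
>    - Set $g^k\leftarrow\nabla F_J(x^k)+\sum_{j<J}\nabla(F_j-F_{j+1})(b_j)$.
>    - Compute $s^k\in\arg\min_{s\in\mathcal C}\langle g^k,s\rangle$.
>    - If $\langle g^k,x^k-s^k\rangle\le\varepsilon/2$, return $x^k$. Otherwise set $x^{k+1}\leftarrow x^k+\gamma(s^k-x^k)$.

Larger batches are refreshed less often, and those of size at least $N_*$ are never refreshed.

**Proposition 2.2.** *TBFW can be implemented with one pass over $\mathcal B_0$, storage for $O(JN_*)$ observations and their vectors $c_i$, and $\tilde O(pN_*/\varepsilon)$ flops outside the LMO.*

*Proof.* All the problems (2.2) have the same matrix, so together they cost $O(d^3+N_0d^2)$ flops. Halving level $j$ costs $O(N_jB_j(p+d))$, and $N_jB_j=O(N_*/\varepsilon)$ by (2.1).

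A term of $g^k$ is recomputed only when its Taylor point moves. Over $O(\varepsilon^{-2})$ iterations, the refreshes of level $j$ cost $O(pN_j\varepsilon^{-2}/\tau_j)=O(pN_*/\varepsilon)$. The remaining work is $O(pN_0+pJ\varepsilon^{-2})$.

For the storage bound, keep one buffer per level and halve it whenever it holds $B_j$ observations. Here $B_j\le2+2\sqrt{N_*/\varepsilon}=O(N_*)$. Let $j_*$ be the first level with $N_{j_*}<N_*$. The earlier levels contribute the fixed vector $\nabla F_0(x^0)-\nabla F_{j_*}(x^0)$, which is accumulated during the pass. Only the batches with $j\ge j_*$ are retained. ∎

## 3. Convergence Guarantees for Analytic Loss Functions

**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold, let $\varepsilon\le1/p$, and put $\theta=\frac4\pi\arctan a$. With probability at least $1-\delta$, TBFW returns an $\varepsilon$-solution. It draws $O(\varepsilon^{-2}\log(1/\delta))$ observations, stores $\tilde O(p^\theta\varepsilon^{-2+\theta})$ of them, and makes at most $256\varepsilon^{-2}+1$ LMO calls. Its other work, including the construction of the batches, is*

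$$
\tilde O\big(p\,\varepsilon^{-3}(p\varepsilon)^{\theta}\big)\ \text{flops.}
$$

**Corollary 3.2.** *For sigmoid least squares with fixed $R<\pi$, and for the entire losses of Section 1.1 with any fixed $R$, the number of flops is $\tilde O(p^2\varepsilon^{-2})$. For sigmoid least squares with fixed $R\ge\pi$, it is $\tilde O(p^{1+\theta}\varepsilon^{-3+\theta})$ for every positive $\theta<\frac4\pi\arctan(\pi/R)$.*

When $a=1$, the whole optimization thus costs about as much as forming one Hessian from $\varepsilon^{-2}$ observations. Table 1 compares the bounds.

**Table 1.** Flops outside the LMO for $n\ge\varepsilon^{-2}$, up to logarithms. Each method makes $O(\varepsilon^{-2})$ LMO calls.

| Method | Flops |
|---|---|
| TUFW [19] | $np^2\varepsilon^{-3/2}$ |
| TUFW on a subsample | $p^2\varepsilon^{-7/2}$ |
| SPIDER-FW [20] | $p\,\varepsilon^{-3}$ |
| TBFW, $a<1$ | $p\,\varepsilon^{-3}(p\varepsilon)^\theta$ |
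| TBFW, $a=1$ | $p^2\varepsilon^{-2}$ |

A standard testing argument shows that the exponent $2$ is best possible.

**Proposition 3.3.** *For sigmoid least squares with fixed $R$ and large $n$, every method that attains $\mathcal G(x)\le\varepsilon$ with probability $3/4$ reads $\Omega(\varepsilon^{-2})$ observations.*

### 3.1. Proofs of results

We use one cited tool. It follows from the generic chaining tail bound and the majorizing measure theorem [17, Theorems 8.5.5 and 8.6.1], because an ellipsoid $\Gamma^{1/2}\mathbb B$ has Gaussian width at most $\sqrt{\operatorname{tr}\Gamma}$.

**Fact 3.4.** *Let $Z$ be a continuous random process on $\mathbb B\times\mathbb B$ with $Z(0)=0$, and let $\Gamma\succeq0$. Suppose that $\mathbb E e^{s(Z(z)-Z(z'))}\le e^{s^2(z-z')^\top\Gamma(z-z')}$ for all $s,z,z'$. Then for $t\ge1$,*

$$
\mathbb P\big(\sup|Z|>Ct\sqrt{\operatorname{tr}\Gamma}\big)\le2e^{-t^2}.
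$$

The first lemma splits each $l_i''$ into a part that can be balanced and a part that is small.

**Lemma 3.5.** *We have $\|c_i\|\le A\eta$. The remainder $r_i:=l_i''-P_{c_i}$ satisfies $|r_i|,|r_i'|\le\eta$ on $[-1,1]$.*

*Proof.* Write $h=l_i''$. We first construct a good competitor in (2.2). Put

$$
\kappa:=\frac a{2\ln A},\qquad \omega:=\arctan(a-\kappa),\qquad \Lambda:=\frac4\pi\ln A .
$$

Then $\pi a/8\le\omega\le\pi/4$. Also $\omega\ge\arctan a-\kappa$, so $e^{-\Lambda\omega}\le2A^{-\theta}$.

If $|\operatorname{Im}s|<\omega$, then $|\tanh s|<1$ and $|\operatorname{Im}\tanh s|<a-\kappa$. Hence $H(s):=h((1+\kappa)\tanh s)$ is holomorphic and bounded by $1$ on this strip. Define the entire function

$$
Q(s):=\int_{\mathbb R}H(y)\,\frac{\sin\Lambda(y-s)}{\pi(y-s)}\,e^{-(y-s)^2}\,dy .
$$

Let $s$ be real and let $0<\omega'<\omega$. Move the contour to $\operatorname{Im}y=-\omega'$ and split the sine into two exponentials. Then move the term containing $e^{\mathrm i\Lambda(y-s)}$ to $\operatorname{Im}y=\omega'$. The pole at $y=s$ contributes $H(s)$, and each remaining integral is at most $Ce^{-\Lambda\omega'}/\omega'$ in modulus. Letting $\omega'\uparrow\omega$ gives

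$$
|Q(s)-H(s)|\le Ca^{-1}A^{-\theta}\qquad(s\in\mathbb R).
$$

For $|\operatorname{Im}s|<\pi/4$, move the contour instead to $\operatorname{Im}y=(4\omega/\pi)\operatorname{Im}s$. The inequality $|\sin\zeta|\le|\zeta|e^{|\operatorname{Im}\zeta|}$ gives

$$
|Q(s)|\le C\Lambda e^{\Lambda(\pi/4-\omega)}\le C\Lambda A^{1-\theta}.
$$

Thus $Q(\operatorname{artanh}(z/(1+\kappa)))$ is holomorphic on $|z|<1+\kappa$, real for real $z$, and bounded by $C\Lambda A^{1-\theta}$. By Parseval's identity, the same quantity bounds the Euclidean norm of its Taylor coefficients. By Cauchy's estimates, truncation at degree $d$ changes it on $[-1,1]$ by at most $C\Lambda A(1+\kappa)^{-d}/\kappa\le1/A$.

The minimum of (2.2) is therefore at most $(CdA^{-\theta})^2$. In particular, $\|c_i\|\le A\eta$.

For the remainder, let $\tilde h$ be the Chebyshev series of $h$ truncated at degree $d$. The Bernstein ellipse with parameter $1+a/2$ lies in $\Omega_a$, so the $m$th Chebyshev coefficient of $h$ is at most $2(1+a/2)^{-m}$ in modulus [16, Theorem 8.1]. The Chebyshev polynomials satisfy $|T_m|\le1$ and $|T_m'|\le m^2$ on $[-1,1]$. Hence $|h-\tilde h|,|h'-\tilde h'|\le1/A$ there.

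The polynomial $P_{c_i}-\tilde h$ has root mean square at most $CdA^{-\theta}$ on the nodes. By discrete orthogonality, its Chebyshev coefficients have norm at most $\sqrt2$ times this. So this polynomial and its derivative are bounded by $Cd^{7/2}A^{-\theta}$ on $[-1,1]$, which proves the lemma. ∎

Lemma 3.5 gives $\|\phi_i\|\le A\eta$, and hence $\|v_t\|\le1$. For the analysis only, we continue a halving walk after a failure by setting $\xi_t=-\alpha_t$. The next proof is that of [1, 3], with one extra coordinate per pair.

**Lemma 3.6.** *Within one block, for every vector $U$ and every real sequence $\beta$,*

$$
\mathbb E\exp\Big(\sum_t\xi_t\big(\langle v_t,U\rangle+\beta_t\big)\Big)\le\exp\big(\rho\|U\|^2+\rho\|\beta\|^2\big).
$$

*Each step fails with probability at most $2e^{-\rho/2}$.*

*Proof.* Let $\bar v_t:=(v_t,e_t)/\sqrt2$, where the $e_t$ are orthonormal. Put $\Psi_t:=\sum_{s\le t}\xi_s\bar v_s$. Then $\|\bar v_t\|\le1$ and $\alpha_t=\langle\Psi_{t-1},\bar v_t\rangle/\rho$.

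We show by induction that $\mathbb Ee^{\langle\Psi_t,u\rangle}\le e^{\rho\|u\|^2/2}$ for all $u$. Put $\lambda=\langle u,\bar v_t\rangle$. Hoeffding's lemma gives

$$
\mathbb E\big[e^{\langle\Psi_t,u\rangle}\mid\Psi_{t-1}\big]\le\exp\big(\langle\Psi_{t-1},u-\lambda\bar v_t/\rho\rangle+\lambda^2/2\big).
$$

The induction closes because $\rho\|u-\lambda\bar v_t/\rho\|^2+\lambda^2\le\rho\|u\|^2$.

Taking $u=\sqrt2(U,\beta)$ proves the first claim. The second is the Chernoff bound for $\langle\Psi_{t-1},\bar v_t\rangle$. ∎

**Lemma 3.7.** *With probability at least $1-\delta$, no halving fails, and for all $x\in\mathbb B$ and $j<J$,*

$$
\|\nabla(F-F_0)(x)\|\le\frac\varepsilon{16},\qquad
\|\nabla^2(F_j-F_{j+1})(x)\|\le\frac{\varepsilon}{32J}\max\Big\{1,\frac{N_*}{N_j}\Big\}.
$$

*Proof.* Write $z=(x,u)\in\mathbb B\times\mathbb B$, and put

$$
D_i(z,z')^2:=(w_i^\top(x-x'))^2+(w_i^\top(u-u'))^2 .
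$$

This quadratic form in $z-z'$ has trace at most $2$.

The function $l_i'(w_i^\top x)\,w_i^\top u$ has increments at most $\sqrt2D_i$. Symmetrization and Fact 3.4 give $\mathbb E\sup_x\|\nabla(F-F_0)(x)\|\le C/\sqrt{N_0}$. Changing one sample changes this supremum by at most $2/N_0$. By McDiarmid's inequality, the first bound fails with probability at most $\delta/4$.

There are fewer than $N_0$ halving steps. By Lemma 3.6, some step fails with probability at most $\delta/4$.

Now condition on $\mathcal B_j$, and define

$$
Z(x,u):=\sum_{\text{blocks}}\sum_t\xi_t\,u^\top\nabla^2(f_{i_t}-f_{i_t'})(x)\,u .
$$

If no step fails, then $Z(x,u)=N_j\,u^\top\nabla^2(F_j-F_{j+1})(x)u$. With $U(z):=\bigoplus_{m=0}^dx^{\otimes m}\otimes u\otimes u$, we have

$$
u^\top\nabla^2f_i(x)u=\langle\phi_i,U(z)\rangle+r_i(w_i^\top x)(w_i^\top u)^2 .
$$

Here $\|U(z)-U(z')\|^2\le Cd^3\|z-z'\|^2$. By Lemma 3.5, the last term has increments at most $\sqrt5\,\eta D_i$.

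Apply Lemma 3.6 to the $N_j/B_j$ independent blocks. The hypothesis of Fact 3.4 then holds with the quadratic form

$$
C\rho\eta^2\Big(d^3A^2\frac{N_j}{B_j}\|z-z'\|^2+\sum_{i\in\mathcal B_j}D_i(z,z')^2\Big).
$$

Since $A^2p=e^2/\varepsilon$, its trace is at most $C\rho\eta^2d^3N_j(1+1/(\varepsilon B_j))$.

Take $t=\sqrt\rho$ in Fact 3.4, and recall that $N_jB_j\ge\min\{N_j^2,N_*/\varepsilon\}$. Except with probability $2e^{-\rho}\le\delta/(4J)$,

$$
\frac{\sup|Z|}{N_j}\le\sigma\Big(\frac1{\sqrt{N_j}}+\frac1{\sqrt{N_*}}+\frac1{\sqrt\varepsilon\,N_j}\Big)\le\frac{3\sigma}{\sqrt{N_*}}\max\Big\{1,\frac{N_*}{N_j}\Big\}.
$$

The last step uses $N_*\ge1/\varepsilon$. Since $3\sigma/\sqrt{N_*}=\varepsilon/(32J)$, a union bound over $j$ finishes the proof. ∎

*Proof of Theorem 3.1.* Work on the event of Lemma 3.7. Its bounds are uniform in $x$, so they apply to the iterates.

If $N_j\ge N_*$, then $\|x^k-b_j\|\le2$. Otherwise $\|x^k-b_j\|\le2\gamma(\tau_j-1)\le2N_j/N_*$. In both cases, level $j$ contributes an error of at most $\varepsilon/(16J)$ to $g^k$. Hence

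$$
\|g^k-\nabla F(x^k)\|\le\varepsilon/8 .
$$

If the method stops at $x^k$, then $\mathcal G(x^k)\le\varepsilon/2+\varepsilon/4$. Otherwise $\langle\nabla F(x^k),x^k-s^k\rangle\ge\varepsilon/4$, and so

$$
F(x^{k+1})\le F(x^k)-\gamma\varepsilon/4+2\gamma^2=F(x^k)-\varepsilon^2/128 .
$$

The function $F$ varies by at most $2$ on $\mathcal C$. The method therefore stops within its iteration limit, at a point no worse than $x^0$. The resource bounds follow from Proposition 2.2 and (2.1). ∎

Corollary 3.2 follows from the values of $a$ in Section 1.1.

*Proof of Proposition 3.3.* Take $p=1$, $w_i=1$ and $\mathcal C=[-R,R]$. Then $F'(x)=2\operatorname{sig}'(x)(\operatorname{sig}(x)-\bar y)$, where $\bar y$ is the mean label. Put $\Delta:=\varepsilon/(R\operatorname{sig}'(R))$.

If $\bar y\ge\frac12+\Delta$, every $x\le0$ has gap at least $2\varepsilon$. The symmetric statement holds if $\bar y\le\frac12-\Delta$. Draw the labels independently with mean $\frac12+2\Delta$ or $\frac12-2\Delta$. For large $n$, the sign of the output distinguishes these two laws with probability at least $2/3$. This requires $\Omega(\Delta^{-2})$ labels. ∎

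## 4. Lower Bounds for Methods with Limited Memory

A *streaming method with $S$ bits* has free access to a random string, which determines a sequence of indices $i_1,i_2,\dots$. It keeps an $S$-bit state, initialized from $x^0$. It also knows how many reads and LMO calls it has made.

At each step, using this information, the method does one of three things:

- It reads the next observation $(w_i,l_i)$ of the sequence in full.
- It calls the LMO.
- It stops and returns a point.

After a read or a call, it updates its state arbitrarily. Computation is free.

Random batches and cyclic passes both fit this model. As usual, we regard a stored real number as a word of polylogarithmic length. SPIDER-FW stores $O(p)$ numbers, and TUFW with a deterministic rule stores $O(p^2)$.

**Theorem 4.1.** *Let $0\le a\le1/40$ and $\beta:=2/(1+30a)$. For all sufficiently small $\varepsilon$, there are $p=O(\log^2(1/\varepsilon))$, $n$, and $N=\tilde\Omega(\varepsilon^{-\beta})$ with the following property.*

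*Consider the instances of this size that satisfy Assumption 1.1 and, if $a>0$, Assumption 1.2. Suppose that a streaming method with $N$ bits and at most $\varepsilon^{-10}$ LMO calls returns an $\varepsilon$-solution of each with probability at least $1/2$. Then in the worst case it reads $\tilde\Omega(\varepsilon^{-1-\beta})$ observations.*

The exponent $10$ can be replaced by any constant.

For $a=0$ the memory threshold is sharp up to logarithms. The first bound of Lemma 3.7 uses only Assumption 1.1, so a method that can store $O(\varepsilon^{-2})$ observations needs to read only that many. With slightly less memory, the count jumps to the $\varepsilon^{-3}$ of SPIDER-FW.

For $a>0$ we have $\beta\ge2-60a$, which gives the last claim of Section 1.3.

The theorem does not bound the flops of methods that store a whole sample. Its proof uses both conditions in the definition of an $\varepsilon$-solution.

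### 4.1. Proofs of results

The feasible set will hide a path with about $1/\varepsilon$ stages. Each stage names a random row of a large table, and the LMO reveals the next stage only to a method that knows this row. The table is spread over all the observations by the Fourier transform. Symbols introduced in this subsection are local to it.

**Parameters.** Put $I:=\lceil\log_2(1/\varepsilon)\rceil$, and set

$$
m:=I^2,\qquad \varepsilon_1:=I^7\varepsilon,\qquad \Delta:=100\varepsilon_1,\qquad \kappa:=2000I\Delta,\qquad c_0:=10^{-4}.
$$

Let $N=2^b$ be the largest power of two with $N^{1/2+15a}\le1/\kappa$. Put

$$
\Gamma:=30b\kappa,\qquad T:=\lfloor c_0/\Gamma\rfloor-1 .
$$

Then $b\le2I$, $N=\tilde\Omega(\varepsilon^{-\beta})$ and $T=\tilde\Omega(1/\varepsilon)$. Since $\beta\ge8/7$, we also have $T=o(N)$.

**The table and the markers.** Let $Y:\{\pm1\}^b\to\{\pm1\}^m$ be a uniformly random table. For $0\le r\le T+1$, draw independent uniform vectors $\bar u_r\in\{\pm m^{-1/2}\}^m$ and $\bar z_r\in\{\pm b^{-1/2}\}^b$. Define the *keys*

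$$
\bar k_0:=0,\qquad \bar k_{r+1}:=\bar u_r\odot Y(\sqrt b\,\bar z_r),
$$

where $\odot$ is the entrywise product. *Marker $r$* is the triple $(\bar k_r,\bar u_r,\bar z_r)$.

Let $\hat Y_\nu(S)$, for $S\subset\{1,\dots,b\}$, be the Fourier coefficients of the $\nu$th coordinate of $Y$. By Hoeffding's inequality, with probability $1-o(1)$,

$$
\langle\bar u_r,\bar u_{r'}\rangle\le\tfrac14\ \text{ for all }r\ne r',\qquad |\hat Y_\nu(S)|\le\sqrt{m/N}\ \text{ for all }\nu,S.\tag{4.1}
$$

Extend the table to $z\in\mathbb R^b$ by

$$
\tilde Y_\nu(z):=\sum_S\hat Y_\nu(S)\prod_{s\in S}\cos\big(\tfrac\pi2(\sqrt b\,z_s-1)\big).
$$

This is the multilinear extension of $Y_\nu$, evaluated at a point of $[-1,1]^b$. Hence $|\tilde Y_\nu|\le1$, $\|\nabla\tilde Y_\nu\|\le2b$, and $\tilde Y(\bar z_r)=Y(\sqrt b\,\bar z_r)$.

**The feasible set.** A point consists of a height $h\in\mathbb R$, two vectors $q,\lambda\in\mathbb R^5$, and five *registers* $(k^j,u^j,z^j)\in\mathbb R^{m}\times\mathbb R^m\times\mathbb R^b$. Indices of registers, and of the entries of $q$ and $\lambda$, are read modulo $5$. The *shield* is

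$$
\mathcal S:=\tfrac18\mathbb B\times\tfrac18\mathbb B\times\mathbb B .
$$

An *atom* of stage $t\in\{1,\dots,T\}$ and grade $i\in\{0,\dots,I\}$ has

$$
h=-\Gamma t-\Delta i,\qquad q=e_t,\qquad \lambda=e_t+2^{i-I}e_{t+1}.
$$

For $r\in\{t-1,t,t+1\}$, its register $r$ holds either marker $r$ or a point of $\mathcal S$. In the first case, the atom *carries* marker $r$. Its other two registers hold points of $\mathcal S$.

Let $\mathcal K$ be the convex hull of all atoms. It is compact and lies in $5\mathbb B$.

**The objective.** Put $D_j:=1-\|u^j\|^2$, and define

$$
\Phi:=h+\sum_j\lambda_jD_j+\kappa\psi,\qquad
\psi:=-\sum_j\sin(q_j)\sum_{\nu=1}^m\sin(u^j_\nu)\,\tilde Y_\nu(z^j)\,\sin(k_\nu^{j+1}).
$$

The term $\lambda_jD_j$ holds register $j$ at a marker. The term $\psi$ pulls the next register toward its key. The grades strengthen the next hold by repeated doubling, which keeps the gap large while the path passes from one stage to the next.

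On $\mathcal K$ we have $|\psi|\le1$ and $|\partial\psi/\partial q_j|\le1$, as well as

$$
\|\nabla_{u^j}\psi\|\le q_j,\qquad \|\nabla_{z^j}\psi\|\le2bq_j,\qquad \|\nabla_{k^{j+1}}\psi\|\le q_j.\tag{4.2}
$$

Since $\sum_jq_j=1$, the linear function $\langle\nabla\psi(x),\cdot\rangle$ varies by at most $10b$ on $\mathcal K$.

The starting point is the atom of stage $1$ and grade $0$ that carries marker $1$ and has all other registers zero. Its value is $-\Gamma+2^{-I}<0$.

**Lemma 4.2.** *If (4.1) holds, then $F(x):=I^{-7}\Phi(5x)$ on $\mathcal C:=\mathcal K/5$ is an instance of the kind considered in Theorem 4.1. Given its index, each observation is described by $b+1$ bits.*

*Proof.* We have $6\lambda u^2=(\lambda+u)^3+(\lambda-u)^3-2\lambda^3$. Hence $\Phi-\kappa\psi$ is a sum of $O(m)$ fixed cubic polynomials of linear forms, all with bounded coefficients.

A product of cosines equals the average of $\cos(\sum_s\pm\varphi_s)$ over all signs, where the $\varphi_s$ are their arguments. A sine is a shifted cosine. So $\kappa\psi$ is a uniform average, over $(j,\nu,S)$ and $b+3$ signs, of functions

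$$
-5mN\kappa\,\hat Y_\nu(S)\cos(2b\,w^\top x+\text{const}),\qquad\|w\|\le1 .
$$

Only $\hat Y_\nu(S)$ is random, and it takes at most $N+1$ values.

After the change of scale, the first three derivatives of the corresponding losses are bounded on $|\operatorname{Im}t|\le a$ by

$$
5m^{3/2}\kappa\sqrt N\,(10b)^3e^{10ab}\le CI^6\kappa N^{1/2+15a}\le CI^6 .
$$

Repeat terms so that the cubic and cosine families have equally many observations. Division by $I^7$ then gives the required bounds for small $\varepsilon$. ∎

The next lemma shows that every low point with a small gap lies at the end of the path.

**Lemma 4.3.** *Assume (4.1). Let $x\in\mathcal K$ satisfy $\Phi(x)\le c_0$, and let its Frank-Wolfe gap for $\Phi$ be at most $\varepsilon_1$. Then $\langle u^t,\bar u_t\rangle\ge1/2$ for some $t\in\{T,T+1\}$.*

*Proof.* Write $x=\mathbb E\,\omega$ for a random atom $\omega$. Coordinates without an argument refer to $x$. Up to an additive constant, $\langle\nabla\Phi(x),\omega\rangle$ equals

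$$
c(\omega):=h(\omega)+\sum_j\lambda_j(\omega)D_j+2\sum_j\lambda_j\big(1-\langle u^j,u^j(\omega)\rangle\big)+\kappa\langle\nabla\psi(x),\omega-x\rangle .
$$

Call $c(\omega)-\min_{\mathcal K}c$ the *regret* of $\omega$. The mean regret equals the gap, so it is at most $\varepsilon_1$. If changing $\omega$ into another atom lowers $c$ by some amount, that *gain* is a lower bound on its regret.

We have $-c_0\le h\le0$ on $\mathcal K$, and $10b\kappa\le c_0$. Hence $\sum_j\lambda_jD_j\le3c_0$, and $\mathbb Ec=h+3\sum_j\lambda_jD_j\le9c_0$. Every term in the two sums defining $c(\omega)$ is nonnegative. Consequently,

$$
\text{regret}(\omega)\ \ge\ (\text{any one term of those two sums})-11c_0.\tag{4.3}
$$

Let $\mu_r$ be the probability that $\omega$ does not carry marker $r$. Then $\|u^r-\bar u_r\|\le2\mu_r$. For two independent atoms, the $u$-parts of register $j$ have inner product at most $1/4$ unless both hold the same marker. These two facts give

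$$
\tfrac34\min_{r\equiv j}\mu_r\ \le\ D_j\ \le\ 4\min_{r\equiv j}\mu_r .\tag{4.4}
$$

They also show that if $\mu_r\le1/16$ and $\omega$ lacks marker $r$, then

$$
\langle u^r,\bar u_r-u^r(\omega)\rangle\ge\tfrac34-4\mu_r\ge\tfrac12 .\tag{4.5}
$$

*Step 1: some marker is locked.* Suppose that $\lambda_j\ge1/8$. Then $D_j\le24c_0$, so by (4.4) some $r\equiv j$ has $\mu_r\le1/16$. By (4.3) and (4.5), atoms lacking marker $r$ have regret at least $1/8-11c_0\ge1/10$. Thus $\mu_r\le10\varepsilon_1$. We call such an $r$ *locked*.

Since $\sum_j\lambda_j\ge1$, a locked index exists. Let $t$ be the largest one. It suffices to prove $t\ge T$, so suppose that $t<T$.

Call an atom *regular* if it carries marker $t$. Irregular atoms have mass at most $10\varepsilon_1$, and regular atoms have stage $t-1$, $t$ or $t+1$. This has three consequences:

- We have $\lambda_{t-2}\le10\varepsilon_1$.
- We have $t\ge1$, since $t=0$ would give $\lambda_t\le10\varepsilon_1$.
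- The weight $y:=\lambda_{t+1}$ is less than $1/8$. Otherwise some $r\equiv t+1$ is locked. Some atom then carries both $r$ and $t$, which forces $r=t+1$ and contradicts maximality.

*Step 2: most of the mass is at stage $t$.* Take a regular atom of stage $t-1$. Change it to stage $t$ and grade $0$, and set register $t-2$ to zero.

We have $D_t\le40\varepsilon_1$, $2^{-I}\le\varepsilon_1$ and $\lambda_{t-2}\le10\varepsilon_1$. The gain is therefore at least

$$
\Gamma-I\Delta-61\varepsilon_1-10b\kappa\ \ge\ \Gamma/2 .
$$

These atoms have mass at most $2\varepsilon_1/\Gamma\le1/100$. Stage $t+1$ has mass at most $y<1/8$. So stage $t$ has mass at least $3/4$, and $q_t\ge3/4$.

*Step 3: the gain from the next marker.* Let $g:=-\nabla_{k^{t+1}}\psi(x)$. Its entries are

$$
g_\nu=\sin(q_t)\sin(u_\nu^t)\,\tilde Y_\nu(z^t)\cos(k_\nu^{t+1}).
$$

Replacing $(u^t,z^t)$ by $(\bar u_t,\bar z_t)$ changes $g$ by at most $2\mu_t(1+2b)=o(1)$ in norm. After this replacement, $g_\nu=\gamma_\nu(\bar k_{t+1})_\nu$, where

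$$
0.3\le\sin(3/4)\sin(1)\cos(1)\le\gamma_\nu\le1 .
$$

Hence $\langle g,\bar k_{t+1}-k\rangle\ge1/8$ whenever $\|k\|\le1/8$.

Now take an atom of stage $t$ or $t+1$ that lacks marker $t+1$, and insert that marker. By (4.2) and $q_{t+1}\le y$, the gain is at least

$$
\kappa/8-6b\kappa y+2y\,\langle u^{t+1},\bar u_{t+1}-u^{t+1}(\omega)\rangle .\tag{4.6}
$$

*Step 4: the case $\mu_{t+1}>1/16$.* The other markers of register $t+1$ are carried only by irregular atoms. So (4.4) gives $D_{t+1}\ge3/64$. By (4.3), stage $t+1$ has mass at most $25\varepsilon_1$.

Lowering an atom of stage $t$ from grade $i$ to grade $0$ gains at least $(2^{i-I}-2^{-I})D_{t+1}-I\Delta$. Stage $t$ therefore contributes at most $22(\varepsilon_1+I\Delta)+\varepsilon_1$ to $y$. Adding stage $t+1$ and the irregular atoms gives $y\le23I\Delta$.

The gain (4.6) is then at least $\kappa/8-5y\ge\kappa/16$. It applies to mass at least $1/16-1/100-10\varepsilon_1\ge1/20$. So the gap is at least $\kappa/320>\varepsilon_1$, a contradiction.

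*Step 5: the case $\mu_{t+1}\le1/16$.* By (4.5), the gain (4.6) is at least $y/2$. A regular atom of stage $t-1$ gains at least as much, by first making the change of Step 2. Thus $y(\mu_{t+1}-10\varepsilon_1)\le2\varepsilon_1$, and (4.4) gives $yD_{t+1}\le16\varepsilon_1$.

Atoms of stage $t$ and grade $I$ have mass at most $y$. So atoms of stage $t$ and grade $i<I$ have mass at least $1/2$. Raising the grade of such an atom by one gains $\Delta-2^{i-I}D_{t+1}$. The gap is therefore at least

$$
\Delta/2-yD_{t+1}\ \ge\ 34\varepsilon_1,
$$

again a contradiction. ∎

*Proof of Theorem 4.1.* Suppose that the method always reads fewer than $N(T-2)/2$ observations. We show that it succeeds on the random instance with probability at most $1/5+o(1)$. We enforce its budgets also when (4.1) fails.

*The oracle.* Let $(g_k,g_u,g_z)$ be the part of a query $g$ in register $r$. Say that $g$ *hits* marker $r$ if

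$$
|\langle g_k,\bar k_r\rangle|>\|g_k\|/8\qquad\text{or}\qquad|\langle g_u,\bar u_r\rangle|>\|g_u\|/8 .
$$

In the first case it hits *through the key*. A marker that is not hit is no better for $g$ than the best point of $\mathcal S$. We may therefore let the LMO minimize over the atoms that carry only markers hit by $g$, with a fixed tie-breaking rule. Its reply depends only on $g$ and those markers.

Let $O_t$ be the same procedure, except that it ignores all markers beyond $t$. We treat the method's output as one last query. By Lemma 4.3, if (4.1) holds, a successful run hits marker $T$ or $T+1$.

*Stages cannot be skipped.* For $t\ge1$, the run with oracle $O_t$ depends only on the random string, on $Y$, and on $(\bar u_r,\bar z_r)_{r\le t}$. Given these, each $\bar u_r$ with $r\ge t+1$ is uniform, and so is each $\bar k_r$ with $r\ge t+2$.

By Hoeffding's inequality, a given query hits through one given such vector with probability at most $2e^{-m/128}$. Since $m=I^2$, a union bound over $t$, $r$ and the queries shows that, with probability $1-o(1)$, no such hit occurs. Call this event $E$.

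For $t\ge2$, let $\tau_t$ be the time of the first query in the true run that hits a marker of index at least $t$. The true run agrees with the $O_t$-run up to and including the query made at time $\tau_{t+1}$. On $E$, that query hits marker $t+1$ through the key, and hits no later marker. So on $E$ and (4.1), success implies

$$
\tau_2<\tau_3<\dots<\tau_T<\infty .
$$

*Most stages need many reads.* For $2\le t<T$, call stage $t$ *fast* if $E$ holds, $\tau_{t+1}<\infty$, and at most $N$ observations are read between $\tau_t$ and $\tau_{t+1}$.

Condition on the random string, on $(\bar u_r,\bar z_r)_{r<t}$, and on $\bar u_t$. Stop the $O_{t-1}$-run just before its first query that hits marker $t$ through the key. Form a message $W$ consisting of:

- the state and the two counters at this moment;
- the keys $\bar k_1,\dots,\bar k_t$;
- the next $N$ observations of the stream.

Use a default message if there is no such query. The indices of the stream are fixed by the random string, so $W$ is a function of $Y$ alone. In particular, it does not depend on $\bar z_t$. By Lemma 4.2, its length in bits satisfies

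$$
|W|\le N+O(I)+Tm+N(b+1)=o(mN).
$$

Given a message and a row index $\zeta\in\{\pm1\}^b$, set $\bar z_t=\zeta/\sqrt b$. Continue the method with oracle $O_t$ until it stops or asks for more than those $N$ observations. This produces at most $\varepsilon^{-10}+1$ queries, without any further access to $Y$. Say that $\zeta$ is *found* if one of them hits through the key $\bar u_t\odot Y(\zeta)$.

For a fixed message, the $N$ events "$\zeta$ is found" depend on different rows of $Y$, so they are independent. Each has probability at most $2(\varepsilon^{-10}+1)e^{-m/128}\le e^{-m/200}$. The probability that some message finds at least $N/10$ rows is therefore at most

$$
2^{|W|}\,2^N e^{-mN/2000}=o(1).
$$

If stage $t$ is fast, then the actual message finds the row $\sqrt b\,\bar z_t$. This row index is uniform and independent of $(Y,W)$. Hence

$$
\mathbb P(\text{stage }t\text{ is fast})\le1/10+o(1).
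$$

On $E$ and (4.1), a successful run with fewer than $N(T-2)/2$ reads has at least $(T-2)/2$ fast stages. By Markov's inequality, this has probability at most $1/5+o(1)$.

The random instance is admissible with probability $1-o(1)$, so this contradicts success probability $1/2$ on every admissible instance. The method must therefore read at least $N(T-2)/2=\tilde\Omega(\varepsilon^{-1-\beta})$ observations in the worst case. ∎
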